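# Log-Concave Noise, Pure Differential Privacy, and a Polylogarithmic Threshold for Wigner–Dyson Eigenvalue Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the eigenvalue gaps of a $d\times d$ real symmetric or complex Hermitian random matrix $X$, assuming neither independent entries nor rotational invariance. Let $J$ be the Fisher information of $X$ and $r$ its mean absolute eigenvalue; for the Gaussian ensembles, $Jr^2\asymp d^3$. We show that every log-concave $X$ with $Jr^2=o(d^3\log d)$ has Wigner–Dyson gap ratios at all but $o(d)$ indices. Only the power of the logarithm can be improved: for $d$ a power of two, we construct a log-concave $X$ with $Jr^2=O(d^3\log^8d)$ almost all of whose gap ratios tend to $1$. This determines, up to polylogarithmic factors, the scale below which every log-concave, purely private additive mechanism for covariance matrices must produce Wigner–Dyson gaps.

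The positive result follows from a criterion that needs no convexity. If $p$ is the density of $X$, it suffices that $r^2\int\|\nabla^2p\|_*=o(d^3\log d)$, and here $o$ cannot be replaced by $O$. The proof combines a comparison principle for the gaps of Dyson Brownian motion with a virial identity, and uses no local law.

## 1 Introduction

Given a symmetric matrix $M$ and a random symmetric matrix $N$, what do the gaps between the eigenvalues of $M+N$ look like? The question arises in differential privacy, where $M$ is a covariance matrix and $N$ hides the contribution of each individual. Mangoubi and Vishnoi [MV] bound the error of private low-rank approximation in terms of these gaps when $N$ is Gaussian. They show that, for every $M$, the gaps of $M+N$ stochastically dominate those of $N$, and deduce that small gaps are rare.

Gaussian noise does not give *pure* differential privacy. The standard replacements are the $K$-norm mechanisms [HT], in particular the nuclear-norm mechanism [DN]. Their densities are log-concave, but in general they are not smooth and the entries are dependent. One expects the gaps of $M+N$ nevertheless to follow the Wigner–Dyson law, the bulk law of the Gaussian Orthogonal or Unitary Ensemble (GOE or GUE).

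This universality is known for Wigner matrices [ESY, TV], matrices with decaying correlations [EKS], and invariant ensembles [BEY]. It is also known for Gaussian perturbations of matrices with regular spectrum [LSY], perturbative multi-matrix models [FG], and polynomials of Wigner matrices [P]. These proofs use the structure of the model to obtain precise information on the locations of the eigenvalues. Recent work characterizes the limit through loop equations [BH] or DLR equations [A, CL], which must then be verified for the model at hand. A general log-concave density offers no such structure, and its spectrum need not have a limiting distribution. This raises the question of whether convexity can take the place of structure.

**Our contributions.** We show that it can, but only by a polylogarithmic margin.

- A log-concave matrix has Wigner–Dyson gap ratios at almost all indices if its normalized Fisher information exceeds that of the GOE by a factor $o(\log d)$ (Theorem 2.3).
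- If a factor $O(\log^8d)$ is allowed, a log-concave density can hold every eigenvalue in place (Theorem 2.4).
- Both statements transfer to log-concave, purely private noise (Theorem 2.2).
- Theorem 2.3 follows from a second-order criterion for arbitrary densities, whose threshold is sharp in order (Theorem 2.5).

Our conclusions concern scale-invariant gap statistics at all but $o(d)$ indices. We make no claim at a prescribed index or energy. We leave open the exact power of the logarithm for log-concave densities, and the case of general isotropic log-concave densities, whose Fisher information may be infinite.

## 2 Main results

Let $\mathcal H_d$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices with the Frobenius inner product, and let $D=\dim_{\mathbb R}\mathcal H_d$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. All random matrices have densities. If $X$ has density $p$, set
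$$r(X):=\tfrac1d\,\mathbb E\|X\|_*,\qquad J(X):=4\int\|\nabla\sqrt p\|_F^2\in(0,\infty].$$
The eigenvalues are $x_1<\dots<x_d$ and the gaps are $g_i:=x_{i+1}-x_i$.

A *gap statistic* is a bounded continuous $f:(0,\infty)^k\to\mathbb R$ with $f(tg)=f(g)$ for all $t>0$. Examples are functions of $g_2/g_1$, or of a gap divided by the average of $k$ neighboring gaps. Write $f_i:=f(g_i,\dots,g_{i+k-1})$. Let $\langle f\rangle_\beta$ be the limit, as $N\to\infty$, of the expectation of $f$ on $k$ consecutive gaps of the circular $\beta$-ensemble with $N$ points. For $\beta=1,2$ this is the classical bulk value for the GOE and GUE [Me]. The existence of the limit also follows from our proof.

**Definition 2.1.** A sequence of random matrices, or of ordered point configurations, has *Wigner–Dyson gaps* if for every gap statistic $f$ and all deterministic $a_i=a_i(d)\in[-1,1]$,
$$\frac1d\sum_{i=1}^{d-k}a_i\big(f_i-\langle f\rangle_\beta\big)\to0\quad\text{in probability as }d\to\infty.$$

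Taking $a_i=1$ gives convergence of the empirical statistics of one sample. Taking suitable signs gives $\mathbb Ef_i=\langle f\rangle_\beta+o(1)$ for all but $o(d)$ indices.

### 2.1 Eigenvalue gaps of private covariance matrices

Two real covariance matrices are neighbors if their data sets differ in one row, where rows have norm at most $1$. Their difference is then $uu^\top-vv^\top$ with $\|u\|,\|v\|\le1$. We call $N$ an *$\varepsilon$-private noise* if $M\mapsto M+N$ is $(\varepsilon,0)$-differentially private.

**Theorem 2.2 (Log-concave private noise).** Let $\beta=1$, and let $\varepsilon>0$ depend arbitrarily on $d$.

1. If $N$ is a log-concave $\varepsilon$-private noise, $M$ is deterministic, and $\varepsilon(\|M\|_*+\mathbb E\|N\|_*)=o(d^2\sqrt{\log d})$, then $M+N$ has Wigner–Dyson gaps.
2. For $d$ a large power of two, there are a log-concave $\varepsilon$-private noise $N$ and a matrix $M\succeq0$ with $\varepsilon(\|M\|_*+\mathbb E\|N\|_*)=O(d^2\log^4d)$ such that, with probability $1-o(1)$, all but $o(d)$ of the gap ratios $g_{i+1}/g_i$ of $M+N$ are $1+o(1)$.

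The proof is in Section 5. We also show there that every log-concave $\varepsilon$-private noise has $\varepsilon\,\mathbb E\|N\|_*\ge D$. The nuclear-norm mechanism attains $2D$. Thus part 1 covers every such noise whose error is of optimal order, on every data set with $o(d^2\sqrt{\log d}/\varepsilon)$ rows.

### 2.2 Log-concave random matrices

**Theorem 2.3 (Universality for log-concave densities).** If $X$ is log-concave and $J(X)\,r(X)^2=o(d^3\log d)$, then $X$ has Wigner–Dyson gaps.

**Theorem 2.4 (A log-concave matrix with frozen eigenvalues).** Let $d$ be a large power of two. There are a diagonal matrix $M$ with entries $0=m_1<\dots<m_d\le2d$ and a convex function $V:\mathcal H_d\to\mathbb R$ with the following properties.

- All but $O(d/\log d)$ of the differences $m_{i+1}-m_i$ equal $1$.
- $V$ is $O(\log^4d)$-Lipschitz for the nuclear norm.
- If $Z$ has density proportional to $e^{-V}$, then $\mathbb E\|Z\|_*\le d^2$, and with probability at least $1-d^{-90}$ the eigenvalues of $X=M+Z$ satisfy $\max_i|x_i-m_i|=O(\log^{-2}d)$.

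In particular, $J(X)\,r(X)^2=O(d^3\log^8d)$.

The proofs are in Sections 5 and 8. Theorem 2.3 puts no pointwise upper bound on the Hessian of $-\log p$. Theorem 2.4 contrasts with the Gaussian case, where noise smaller than $M$ by a power of $d$ already produces Wigner–Dyson gaps if the spectrum of $M$ is regular [LSY].

### 2.3 A sharp criterion without convexity

For $p\in C^2$, view $\nabla^2p$ as a $D\times D$ matrix and set $B(X):=\int\|\nabla^2p\|_*$. For general $p$, set
$$B(X):=\sup_W\ \mathbb E\sum_{a,b=1}^D\partial_a\partial_bW_{ab}(X),$$
where $W$ ranges over smooth, compactly supported, symmetric matrix fields with $\|W\|\le1$. This is the Hessian–Schatten total variation of $p$ [ACU].

**Theorem 2.5 (Second-order criterion).**

1. If $B(X)\,r(X)^2=o(d^3\log d)$, then $X$ has Wigner–Dyson gaps.
2. There is a sequence with $B(X)\,r(X)^2=O(d^3\log d)$ and $J(X)\,r(X)^2=O(d^3)$ that does not have Wigner–Dyson gaps.

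The proof is in Section 6.

**Corollary 2.6 (Convex bodies and sums).** The following have Wigner–Dyson gaps.

1. A uniform sample from any convex body $K\subset\mathcal H_d$ that contains the Frobenius unit ball and lies in its dilate by a factor $o(\sqrt{\log d})$.
2. Any sum $X+Y$ of independent matrices with $\sqrt{J(X)J(Y)}\,r(X+Y)^2=o(d^3\log d)$.

So Fisher information of the Gaussian order is not enough for one matrix, by Theorem 2.5(2), but it is enough for a sum of two independent ones of the same scale.

## 3 Preliminaries

Throughout, $C$ and $c$ are positive constants depending only on $\beta$. We write $\Delta(x):=\prod_{i<j}(x_j-x_i)$.

### 3.1 Log-concave measures

We use the following standard facts [BGVV].

- Linear images and convolutions of log-concave laws are log-concave.
- A nonnegative log-concave variable satisfies $\mathbb E\xi^2\le C(\mathbb E\xi)^2$.
- If $Y$ is centered with density $e^{-V}$, and $V-h|\cdot|^2/2$ is convex, then $\mathbb P(\langle Y,u\rangle>t)\le e^{-ht^2/2}$ for unit vectors $u$ and $t>0$.
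- If $Z$ is log-concave and $\chi$ is Lipschitz, then by [KLS]
$$\operatorname{Var}\chi(Z)\le C\,\mathbb E|Z|^2\;\mathbb E|\nabla\chi(Z)|^2.\tag{1}$$

### 3.2 The gaps of Dyson Brownian motion

For $y_0<\dots<y_n$, put $\gamma_j:=y_j-y_{j-1}$ and $F_a:=\beta\sum_{b\ne a}(y_a-y_b)^{-1}$. The repulsion among these points gives the $j$th gap the drift
$$A_j(\gamma):=F_j-F_{j-1}=\frac{2\beta}{\gamma_j}-\beta\sum_{b\ne j-1,j}\frac{\gamma_j}{(y_b-y_j)(y_b-y_{j-1})}.$$
Define the bilinear form
$$Q(u,v):=\sum_{0\le a<b\le n}\Big(\sum_{a<i\le b}u_i\Big)\Big(\sum_{a<j\le b}v_j\Big)=\sum_{i,j=1}^n(i\wedge j)\big(n+1-(i\vee j)\big)u_iv_j .$$
Its coefficients lie in $[0,n^2]$. We need three properties of the drift.

- **(A1)** $A_j$ is nondecreasing in $\gamma_i$ for every $i\ne j$.
- **(A2)** $\sum_jA_j=F_n-F_0$ is nonincreasing in every $\gamma_i$.
- **(A3)** $Q(\gamma,A(\gamma))=(n+1)\sum_ay_aF_a=\beta n(n+1)^2/2$.

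The last of these is the virial identity. Put $c_n:=\beta n(n+1)^2/2+n(n+1)$.

An *$n$-system* is a stationary diffusion, driven by independent Brownian motions that include $W_0,\dots,W_n$, together with functions $\gamma_j>0$, $\kappa_j\ge0$ and $b_j$ of its state such that
$$\mathrm d\gamma_j=\sqrt2\,\mathrm d(W_j-W_{j-1})+\big(A_j(\gamma)-\kappa_j\gamma_j+b_j\big)\mathrm dt,\qquad1\le j\le n.$$
We require that $\mathbb E\gamma_j^2<\infty$ and that $e:=\sum_j(b_j)_+$ is bounded.

Our examples consist of $n+1$ consecutive particles of the Langevin diffusion $\mathrm dy=\sqrt2\,\mathrm dW+\nabla\log\pi\,\mathrm dt$ for the following densities $\pi$, with $\beta\ge1$.

- **Conditioned.** Take the density proportional to $\Delta^\beta e^U$, with $U\in C^2(\mathbb R^d)$, and condition on all particles outside an interior block $y_0,\dots,y_n$. Then $b_j=\partial_{y_j}U-\partial_{y_{j-1}}U$ and
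$$\kappa_j=\beta\sum_{l\notin[0,n]}\frac1{(y_l-y_j)(y_l-y_{j-1})}.\tag{2}$$
- **Gaussian.** Take $\pi\propto\Delta^\beta e^{-\kappa_0|y|^2/2}$. Then $b=0$ and $\kappa_j\ge\kappa_0$, with equality if the block contains all the particles.
- **Circular.** Take $N>n$ points with density proportional to $\prod_{0\le a<b<N}\sin^\beta(\pi(y_b-y_a)/N)$, extended by $y_{l+N}=y_l+N$. The partial fraction expansion of the cotangent gives $b=0$ and (2), with $l\in\mathbb Z$. The gap sequence is shift invariant with mean $1$.

In each case the drift is locally Lipschitz, and the density vanishes at least linearly at the boundary. Logarithmic cutoffs near the boundary then have Dirichlet energy tending to zero. By the recurrence criterion [FOT, Theorem 1.6.3], the strong solution started from the density exists for all time and is stationary.

## 4 Overview of proofs

### 4.1 Where the logarithm comes from

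Averaging over conjugations does not change the eigenvalues and does not increase $B$. The eigenvalue density then has the form $\Delta^\beta e^U$. If the forces $s_i:=\partial_iU$ on neighboring eigenvalues are nearly equal, they translate a block of eigenvalues without changing its gaps. So we need $s_{i+1}-s_i$ to be small compared with the inverse gap $d/r$.

Fisher information of the Gaussian order gives only $s_i=O(d/r)$. The quantity $B$, however, controls all the divided differences $|s_j-s_i|/(x_j-x_i)$. If $s_i$ and $s_{i+1}$ differ, then every $s_j$ differs from one of them. Summing over $j$ produces a harmonic series, and hence the factor $\log d$.

### 4.2 From gap comparison to universality

Property (A1) is the monotonicity behind the gap comparison lemma of [MV]. It was also used by Tsai [T] for infinitely many particles, and Aggarwal and Huang [AH] prove a version for Brownian bridges. We apply it to two systems whose gaps are *not* ordered, in the spirit of couplings of attractive particle systems [L].

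Drive a conditioned block and a circular ensemble by the same noise. The coordinatewise maximum $z$ of their gaps is a subsolution, so (A3) bounds a weighted length of $z$ from above. If both systems have the same uniform density on large scales, each already attains that bound asymptotically. The maximum is then no longer than either system, and the two gap sequences must nearly coincide. Conditioning on the particles outside a block goes back to [BEY].

### 4.3 Freezing the eigenvalues with a convex potential

Split the spectrum of $M$ into two halves, block-diagonalize $M+Z$, and repeat within each half. In the resulting coordinates the eigenvalues are among the variables, and we take $V$ to be quadratic. Each change of coordinates creates some negative curvature, which the next quadratic term absorbs. The Lipschitz constant grows at each of the $\log_2d$ levels, but slowly enough to stay polylogarithmic.

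## 5 Log-concave noise: Proofs of Theorems 2.2 and 2.3 and Corollary 2.6

This section assumes Theorems 2.4 and 2.5.

**Proof of Theorem 2.3.** By Theorem 2.5, it suffices to show that $B\le2J$. Convolution with a Gaussian preserves log-concavity and does not increase $J$, and $B$ is weakly lower semicontinuous. We may therefore take $p=e^{-V}$ with $V$ smooth and convex. Then
$$\nabla^2p=p\,(\nabla V\otimes\nabla V-\nabla^2V),\qquad\text{so}\qquad B\le J+\int p\operatorname{tr}\nabla^2V .$$
For a cutoff $\chi$, integration by parts gives $\int\chi p\operatorname{tr}\nabla^2V=\int\chi p\|\nabla V\|_F^2-\int p\langle\nabla\chi,\nabla V\rangle$. This tends to $J$ as $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly. ∎

**Proof of Theorem 2.2.** Let $e^{-V}$ be the density of a log-concave $\varepsilon$-private noise. The matrices $0$ and $uu^\top$ are neighbors whenever $\|u\|\le1$. Hence $V$ is finite everywhere and $|V(Z\pm uu^\top)-V(Z)|\le\varepsilon$. By convexity, $|u^\top\nabla V(Z)u|\le\varepsilon$ wherever $V$ is differentiable, that is, $\|\nabla V\|\le\varepsilon$.

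It follows that $J(M+N)\le\varepsilon^2d$, and Theorem 2.3 gives part 1. It also follows that $D=\mathbb E\langle\nabla V(N),N\rangle\le\varepsilon\,\mathbb E\|N\|_*$.

For part 2, let $L=O(\log^4d)$ be the Lipschitz constant in Theorem 2.4, and multiply $M$ and $Z$ by $2L/\varepsilon$. Neighbors differ by at most $2$ in nuclear norm, so the rescaled $Z$ is an $\varepsilon$-private noise. Gap ratios are unchanged. ∎

**Proof of Corollary 2.6.** For part 1, let $X$ be uniform on $K$, and let $\Gamma$ be an independent Gamma variable of shape $D+1$. The matrix $\Gamma X$ has the same gap ratios as $X$, and its density is proportional to $e^{-\|\cdot\|_K}$. The gauge $\|\cdot\|_K$ is convex and $1$-Lipschitz, so $J(\Gamma X)\le1$. Also $r(\Gamma X)\le(D+1)\,\mathbb E\|X\|_F/\sqrt d=o(d^{3/2}\sqrt{\log d})$. Now apply Theorem 2.3.

For part 2, let $p$ and $q$ be the two densities. Since $\nabla^2(p*q)(z)=\int\nabla p(y)\otimes\nabla q(z-y)\,\mathrm dy$, we have
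$$B(X+Y)\le\|\nabla p\|_{L^1}\|\nabla q\|_{L^1}\le\sqrt{J(X)J(Y)},$$
and Theorem 2.5 applies. ∎

## 6 The second-order criterion: Proof of Theorem 2.5

Let $x_1<\dots<x_d$ have density proportional to $\Delta^\beta e^U$, where $\beta\ge1$ and $U\in C^2(\mathbb R^d)$. Put $s_i:=\partial_iU$. Let $I$ be an independent uniform index, and put $y_j:=x_{I+j}$. Let $\mathcal F_n$ be generated by $I$ and all particles other than $y_0,\dots,y_n$. Define
$$\delta_n:=(y_{2n}-y_{-1})\;\mathbb E\Big[\sum_{i=I}^{I+n-1}(s_{i+1}-s_i)_+\,\Big|\,\mathcal F_n\Big].$$
Here and below we discard the event that an index is out of range, whose probability tends to $0$ as $d\to\infty$.

**Proposition 6.1 (Nearly equal forces).** If $\delta_n\to0$ in probability as $d\to\infty$ for every fixed $n$, then $x$ has Wigner–Dyson gaps.

We prove this in Section 7.

### 6.1 Proof of part 1

The functional $B$ is convex in the law of $X$ and invariant under translations and conjugations. Add to $X$ an independent multiple of a GOE or GUE matrix, and conjugate by an independent Haar matrix. This does not increase $B$. If the multiple is small enough, depending on $d$, it changes $r$ and the $f_i$ negligibly. We may thus assume that $p$ is smooth, positive and invariant. The eigenvalue density is then proportional to $\Delta^\beta e^U$, where $e^{U(x)}=p(\operatorname{diag}x)$.

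Let $S_{ij}:=(E_{ij}+E_{ji})/\sqrt2$ and $R:=E_{ij}-E_{ji}$. Differentiating the constant function $t\mapsto p(e^{tR}\operatorname{diag}(x)e^{-tR})$ twice gives
$$\nabla^2p(\operatorname{diag}x)[S_{ij},S_{ij}]=p\,\frac{s_j-s_i}{x_j-x_i}.\tag{3}$$
The $S_{ij}$ with $i<j$ are orthonormal. Hence
$$\mathbb E\sum_{i<j}\frac{|s_j-s_i|}{x_j-x_i}\le B.\tag{4}$$
For $j>i+1$, the triangle inequality gives
$$\frac{|s_{i+1}-s_i|}{x_j-x_i}\le\frac{|s_j-s_i|}{x_j-x_i}+\frac{|s_j-s_{i+1}|}{x_j-x_{i+1}}.\tag{5}$$

Fix $n$ and set $H:=\sum_{n<l\le\sqrt d}(y_l-y_{-1})^{-1}$. This is $\mathcal F_n$-measurable, and $H\le\sum_{j>i+1}(x_j-x_i)^{-1}$ whenever $I\le i<I+n$. By (4) and (5),
$$\mathbb E\Big[H\sum_{i=I}^{I+n-1}|s_{i+1}-s_i|\Big]\le\frac{2nB}d.\tag{6}$$

Fix $\eta>0$ and let $\mathcal E:=\{\eta d\le I\le(1-\eta)d\}$. We have $|x_i|\le\|X\|_*/\min(i,d+1-i)$. Telescoping over $I$ therefore gives, for large $d$,
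$$\mathbb E[(y_l-y_{-1})\mathbf 1_{\mathcal E}]\le C_\eta\,l\,r/d,\qquad1\le l\le\sqrt d.\tag{7}$$
By Cauchy–Schwarz, $(\sum l^{-1})^2\le H\sum l^{-2}(y_l-y_{-1})$, with both sums over $n<l\le\sqrt d$. Together with (7), this yields, for large $d$,
$$\mathbb E[H^{-1}\mathbf 1_{\mathcal E}]\le\frac{C_\eta\,r}{d\log d}.\tag{8}$$
Hölder's inequality with (6), (7) and (8) gives
$$\big(\mathbb E[\delta_n^{1/3}\mathbf 1_{\mathcal E}]\big)^3\le C_\eta\,n^2\frac{Br^2}{d^3\log d}\to0.$$
Since $\eta$ is arbitrary, Proposition 6.1 applies. ∎

### 6.2 Proof of part 2

Let $\chi$ be a probability density that is the square of a smooth function supported in $(-a,a)$, where $a\le1/10$. Let $x_i=i+\xi_i$, where the $\xi_i$ are independent with density $\chi$, and let the eigenvectors be Haar distributed. All gap ratios are $1+O(a)$. The bulk limits of the GOE and GUE are not lattices, so for a small enough constant $a$ this matrix does not have Wigner–Dyson gaps. Clearly $r=O(d)$.

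The matrix has a smooth invariant density, with $e^U\propto\Delta^{-\beta}\prod_i\chi(x_i-i)$. On its support,
$$\Big|\sum_{j\ne i}\frac1{x_i-x_j}\Big|\le C+\Big|\log\frac i{d+1-i}\Big|,\qquad\sum_{j\ne i}\frac1{(x_i-x_j)^2}\le C.$$
Both $\int\chi'^2/\chi$ and $\int|\chi''|$ are finite. Hence $J=\mathbb E\sum_is_i^2=O(d)$ and $\mathbb E\|\nabla^2U\|_*=O(d)$.

By invariance under diagonal sign or phase matrices, $\nabla^2p(\operatorname{diag}x)$ is block diagonal. On diagonal matrices it equals $p(\nabla U\otimes\nabla U+\nabla^2U)$. On the entry $(i,j)$ it is the scalar (3), with multiplicity $\beta$. Therefore
$$B\le O(d)+C\sum_{i<j}\frac{\mathbb E|s_i|+\mathbb E|s_j|}{j-i}=O(d\log d).\qquad∎$$

## 7 From gap comparison to universality: Proof of Proposition 6.1

### 7.1 Comparing unordered gaps

Products of vectors are taken coordinatewise.

**Lemma 7.1 (Comparison).** Every $n$-system satisfies
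$$\mathbb EQ(\gamma,\kappa\gamma)\le c_n+n^2\,\mathbb E\Big[e\sum_j\gamma_j\Big].\tag{9}$$
Let $(\tilde\gamma,\tilde\kappa)$ be a second $n$-system with $\tilde b=0$, and let $\eta>0$. There is a coupling of the two stationary laws under which $z:=\gamma\vee\tilde\gamma$ satisfies
$$\mathbb EQ\big(z,(\kappa\wedge\tilde\kappa)z\big)\le c_n+n^2\,\mathbb E\Big[e\sum_jz_j\Big]+\eta.\tag{10}$$
If $\kappa_j\ge\kappa_0=\tilde\kappa_j$ for all $j$ and a constant $\kappa_0>0$, there is a coupling with
$$\mathbb E\sum_j(\gamma_j-\tilde\gamma_j)_+\le\mathbb Ee/\kappa_0+\eta.\tag{11}$$

*Proof.* Start the systems independently from their stationary laws, and drive both by the same $W_0,\dots,W_n$. The difference $\gamma-\tilde\gamma$ is absolutely continuous in time. Thus $z_j=\tilde\gamma_j+(\gamma_j-\tilde\gamma_j)_+$ has the common martingale part, and its drift is that of the larger gap. By (A1), this drift is at most
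$$A_j(z)-(\kappa_j\wedge\tilde\kappa_j)z_j+(b_j)_+.\tag{12}$$
The coefficients of $Q$ are nonnegative, so Itô's formula and (A3) give
$$\mathrm dQ(z,z)\le2\Big(c_n-Q\big(z,(\kappa\wedge\tilde\kappa)z\big)+n^2e\sum_jz_j\Big)\mathrm dt+\mathrm d(\text{local martingale}).$$
Localize, take expectations, and use $Q(z,z)\ge0$ at the final time $t$. The pair of states at a uniform time in $[0,t]$ is a coupling of the stationary laws, and it satisfies (10) for large $t$. The same computation with $z=\gamma$ gives (9).

In the last case, (12) and (A2) show that $u:=\sum_j(z_j-\tilde\gamma_j)$ satisfies $u'\le-\kappa_0u+e$. Averaging over time gives (11). ∎

### 7.2 The two reference ensembles

**Lemma 7.2 (Gaussian gaps).** The Gaussian ensemble with $3n+1$ particles and parameter $\kappa_0$ satisfies $\mathbb E\sum_{n<j\le2n}\gamma_j^2\le C/\kappa_0$.

*Proof.* By scaling, take $\kappa_0=1$. Let $\tilde\gamma$ be the gaps of the Gaussian ensemble with $n+1$ particles. For $n<j\le2n$ and $1\le i\le n$, choose a block of $n$ gaps in which $\gamma_j$ has position $i$. Then (11) gives $\mathbb E\gamma_j\le\mathbb E\tilde\gamma_i$. By Cauchy–Schwarz and (9),
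$$\sum_ii(n+1-i)\,\mathbb E\tilde\gamma_i=\mathbb E\sum_{a<b}(\tilde y_b-\tilde y_a)\le n\sqrt{c_n}.$$
Hence $\mathbb E\gamma_j\le C/\sqrt n$. The ensemble is log-concave, and so is each gap (see also [J]). Therefore $\mathbb E\gamma_j^2\le C/n$. ∎

The next lemma uses the convexity of the logarithmic energy in the gaps, as in [EHL, A]. Let $\phi(t):=t-1-\log t$.

**Lemma 7.3 (Circular gaps).** In the circular ensemble with any $N\ge2$, the sums $S_m:=y_m-y_0$ satisfy $\mathbb E\phi(S_1)\le C$ and $\mathbb E|S_m-m|\le Cm^{3/4}$ for all $m\ge1$.

*Proof.* Fix $y_0=0$ and write the density as a multiple of $e^{-\mathcal U}$. The function $\mathcal U$ is convex, and the lattice $y^*_a=a$ is a critical point. Integration by parts gives
$$\mathbb E\,\mathcal U(y)-\mathcal U(y^*)\le\mathbb E\langle\nabla\mathcal U(y),y-y^*\rangle=N-1.$$
The second derivative of $-\log\sin(\pi t/N)$ is at least $t^{-2}$. Hence the left side is at least $\beta\sum_{k<N}(N-k)\mathbb E\phi(S_k/k)$, and
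$$\sum_{k\le N/2}\mathbb E\phi(S_k/k)\le2/\beta .$$
This proves the first claim.

Since $\mathbb ES_k=k$, we have $\mathbb E|S_k/k-1|=2\mathbb E(1-S_k/k)_+\le2\sqrt{2\mathbb E\phi(S_k/k)}$. So some $k\le2\sqrt m$ satisfies $\mathbb E|S_k/k-1|\le Cm^{-1/4}$. (If $N<2\sqrt m$, take $k=N$.) Split $S_m$ into blocks of $k$ gaps and a remainder to obtain the second claim. ∎

### 7.3 The density is uniform on large blocks

Assume the hypothesis of Proposition 6.1. From now on, first $d\to\infty$ and then $n\to\infty$ through powers of two. The symbols $O_P(1)$ and $o_P(1)$ denote tightness and convergence to zero in probability in this iterated limit. Shifting $I$ by an amount independent of $d$ changes its law by $o(1)$ in total variation. We use this freely.

Let
$$\Psi_n:=\Big(\frac{(\sum_{j=1}^n\gamma_j)^2}{n\sum_{j=1}^n\gamma_j^2}\Big)^2\in(0,1].$$
It suffices to prove the proposition along a further subsequence of any given subsequence of $d$. We may therefore assume that $\psi(n):=\lim_d\mathbb E\Psi_n$ exists for every $n$.

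**Lemma 7.4 (Uniform density).** Uniformly for $t$ in any compact subset of $\mathbb R$,
$$\frac{y_{\lfloor tn\rfloor}-y_0}{y_n-y_0}=t+o_P(1).$$

*Proof.* Write $\ell_a:=y_{(a+1)n}-y_{an}$.

**Step 1: Neighboring blocks have comparable lengths.** Let $m=5n/2$ and condition on $\mathcal F_m$. Telescoping (2) gives
$$Q(\gamma,\kappa\gamma)=\beta\sum_{0\le a<b\le m}\ \sum_{l\notin[0,m]}\frac{(y_b-y_a)^2}{(y_l-y_a)(y_l-y_b)}.$$
Every term is positive. Keep those with $a\le n$, $b\ge2n$ and $m<l\le3n$, of which there are at least $n^3/4$. With $u=y_b-y_a\ge\ell_1$ and $v=y_l-y_b\le\ell_2$, each equals
$$\frac{u^2}{v(u+v)}\ge\frac uv-1\ge\frac{\ell_1}{\ell_2}-1.$$
Then (9) gives $\mathbb E[\ell_1/\ell_2\mid\mathcal F_m]\le C+C\delta_m$. The mirror-image choice of terms bounds the ratio in the other direction. Thus $\ell_a/\ell_{a'}=O_P(1)$ for all fixed $a,a'$.

**Step 2: A few gaps cannot dominate a block.** Condition on $\mathcal F_{3n}$ and let $w:=y_{4n}-y_{-1}$. By (2), $\kappa_j\ge\kappa_0:=\beta n/w^2$. Compare with the Gaussian ensemble of parameter $\kappa_0$, using (11) and Lemma 7.2:
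$$\mathbb E\Big[\Big(\sum_{n<j\le2n}\gamma_j^2\Big)^{1/2}\,\Big|\,\mathcal F_{3n}\Big]\le\frac{Cw}{\sqrt n}+\frac{w\,\delta_{3n}}{\beta n}.$$
Step 1 gives $w/\ell_1=O_P(1)$. Hence $1/\Psi_n=O_P(1)$.

**Step 3: Monotonicity across scales.** Let $q$ be a power of two, and split $qn$ consecutive gaps into $q$ blocks of size $n$. Let $u_a$ and $v_a$ be the averages of $\gamma_j$ and $\gamma_j^2$ on block $a$, and let $u$ and $v$ be the overall averages. Hölder's inequality gives
$$\frac1q\sum_a\frac{u_a^4}{v_a^2}\ge\frac{u^4}{v^2}\,T,\qquad T:=\Big(\frac1q\sum_a(u_a/u)^{4/3}\Big)^3\ge1.$$
Taking expectations,
$$\psi(n)-\psi(qn)\ge\limsup_d\mathbb E[\Psi_{qn}(T-1)]\ge0.$$
So $\psi$ is nonincreasing along powers of two, and the left side tends to $0$. Step 2 now gives $T=1+o_P(1)$. By strict convexity, $u_a/u=1+o_P(1)$ for each $a$.

Apply this to shifted windows with $q$ large. This proves the lemma for dyadic rational $t$, and monotonicity in $t$ gives the uniform statement. ∎

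### 7.4 Completing the proof

Condition on $\mathcal F_n$, and rescale by an $\mathcal F_n$-measurable factor so that $y_{n+1}-y_{-1}=n$. This gives a conditioned $n$-system with $\mathbb E[e\mid\mathcal F_n]\le\delta_n/n$. Choose any integers $N=N(n)>n$. Couple this system to the circular ensemble $\tilde\gamma$ with $N$ points, using (10) with $\eta=1$. With $\kappa^*:=\kappa\wedge\tilde\kappa$,
$$\mathbb E[Q(z,\kappa^*z)\mid\mathcal F_n]\le c_n+1+n(n+N)\delta_n.\tag{13}$$

**Step 1: The two gap sequences nearly coincide.** By Lemmas 7.3 and 7.4, both configurations satisfy $(y_{\lfloor tn\rfloor}-y_0)/n=t+o_P(1)$, locally uniformly in $t$. In (2), keep the terms with $|l|\le Rn$, and let $R\to\infty$ afterwards. This gives
$$n\kappa_i^*\ge\frac\beta{t(1-t)}-o_P(1),$$
uniformly for $t=i/n$ in compact subsets of $(0,1)$. Moreover, the measures that put mass $\gamma_i/n$, or $\tilde\gamma_i/n$, at $i/n$ converge in probability to Lebesgue measure on $[0,1]$.

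Let $G(s,t):=(s\wedge t)(1-(s\vee t))$, and note that $G(s,t)\le t(1-t)$. Put
$$\omega(s):=\int_0^1\frac{G(s,t)}{t(1-t)}\,\mathrm dt=-s\log s-(1-s)\log(1-s),\qquad\int_0^1\omega=\frac12 .$$
It follows that, uniformly in $j$,
$$n^{-2}\sum_i(i\wedge j)\big(n+1-(i\vee j)\big)\kappa_i^*\tilde\gamma_i\ge\beta\,\omega(j/n)-o_P(1).$$
Since $z\ge\tilde\gamma$ and $z=\frac12(\gamma+\tilde\gamma+|\gamma-\tilde\gamma|)$, we obtain
$$\frac{Q(z,\kappa^*z)}{n^3}\ge\frac\beta n\sum_j\omega(j/n)z_j-o_P(1)=\frac\beta2+\frac\beta{2n}\sum_j\omega(j/n)|\gamma_j-\tilde\gamma_j|-o_P(1).$$

The left side is nonnegative. By (13), its conditional mean is at most $\beta/2+o(1)$ on an $\mathcal F_n$-event whose probability tends to one. The last sum, divided by $n$, is therefore $o_P(1)$. The function $\omega$ is positive on $(0,1)$. The first and last $\eta n$ gaps of either system have total length $(2\eta+o_P(1))n$, for each $\eta\in(0,1/2)$. We conclude that
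$$\frac1n\sum_{j=1}^n|\gamma_j-\tilde\gamma_j|=o_P(1).\tag{14}$$

**Step 2: Gap statistics.** Let $f$ be a gap statistic, and let $\mu_N$ be its mean in the circular ensemble with $N$ points. Define
$$Z_t:=\frac1n\sum_{j=0}^{n-k}a_{t+j}(f_{t+j}-\mu_N).$$
Given $\mathcal F_n$, the gaps $\tilde\gamma$ have the circular law, and by Lemma 7.3 they are tight in $(0,\infty)$. So (14) and the continuity of $f$ give $\mathbb E\big|\mathbb E[Z_I\mid\mathcal F_n]\big|\to0$ in the iterated limit.

If $|t-t'|>n$, then $Z_{t'}$ is determined by the particles outside $[t,t+n]$. Therefore
$$\mathbb E\Big(\frac1d\sum_tZ_t\Big)^2\le C_f\Big(\frac nd+\mathbb E\big|\mathbb E[Z_I\mid\mathcal F_n]\big|\Big).$$
The average of the $Z_t$ differs from $\frac1d\sum_ia_i(f_i-\mu_N)$ by $O_f(1/n+n/d)$. Hence
$$\lim_n\limsup_d\ \mathbb E\Big|\frac1d\sum_ia_i(f_i-\mu_{N(n)})\Big|=0.\tag{15}$$

For $U=-|x|^2/2$ we have $\delta_n=0$. Apply (15) to this ensemble with $a_i=1$, along a subsequence on which $\frac1d\sum_i\mathbb Ef_i$ converges. Then $\mu_{N(n)}$ tends to that limit for every choice of $N(n)$, so $\langle f\rangle_\beta=\lim_N\mu_N$ exists. For general $U$, (15) is now the claim of Proposition 6.1. ∎

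## 8 Freezing the eigenvalues: Proof of Theorem 2.4

In this section $d=2^n$. A *node of level $k$* is one of the dyadic blocks of $2^k$ consecutive indices. Put $\sigma_k:=2^k/n$. Set $m_1=0$, and set $m_{i+1}-m_i=\max(1,\sigma_k)$, where $k$ is the level of the smallest node containing $i$ and $i+1$. Each $k\ge1$ occurs $d/2^k$ times. So $m_d\le2d$, and at most $2d/n$ of the differences are not $1$.

The remaining parameters are
$$\alpha:=\frac{c_0}n,\qquad L:=An^4,\qquad\rho_k:=\alpha\sigma_k,\qquad h_k:=\frac{C_1L}{\sigma_k},\qquad\theta:=h_k\rho_k=C_1L\alpha .$$
We choose $C_1$ large, then $c_0$ small, and then $A$ large. "Lipschitz" refers to the nuclear norm, and "$h$-strongly convex" means convex after subtracting $h\|\cdot\|_F^2/2$.

### 8.1 One block diagonalization

We use the classical parametrization of invariant subspaces as graphs [SS]. Fix a node of level $k\ge1$. Write the corresponding block of $M$ as $M_1\oplus M_2$, and denote it again by $M$. The spectrum of $M_2$ lies at least $\sigma_k$ above that of $M_1$. For
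$$T=\begin{pmatrix}T_1&Y^*\\Y&T_2\end{pmatrix},$$
define
$$\Xi:=-\int_0^\infty e^{-tM_2}Ye^{tM_1}\mathrm dt,\qquad\Omega:=\begin{pmatrix}0&-\Xi^*\\\Xi&0\end{pmatrix},\qquad O:=(1+\Omega)(1-\Omega^2)^{-1/2},$$
$$R(T):=O\big(M+T_1\oplus T_2\big)O^*-M.$$
The matrix $O$ is unitary, and its first $2^{k-1}$ columns span the graph of $\Xi$. Also, $[\Omega,M]$ is the off-diagonal part $T_{\rm off}$ of $T$.

**Lemma 8.1 (Dimension-free bounds).** If $\alpha$ is small, then $R$ is injective on $\{\|T\|\le4\rho_k\}$ and satisfies $\|R(T)-T\|\le C\alpha\|T\|$ there. Its inverse $\Phi$ is smooth near $\mathbb B_k:=\{\|Z\|\le\rho_k\}$. On $\mathbb B_k$,
$$\|(\mathrm D\Phi-\mathrm{Id})H\|_\bullet\le C\alpha\|H\|_\bullet,\qquad\|\mathrm D^2\Phi[H,H]\|_*\le\frac C{\sigma_k}\|H\|_F^2,\tag{16}$$
where $\|\cdot\|_\bullet$ is the operator, Frobenius or nuclear norm.

*Proof.* The linear map $T\mapsto\Omega$ has norm at most $C/\sigma_k$ in each of the three norms. We have
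$$R(T)=O(T_1\oplus T_2)O^*+[O,M]O^*,\qquad[\Omega^j,M]=\sum_{a=0}^{j-1}\Omega^aT_{\rm off}\Omega^{j-1-a}.$$
Expanding $O$ and $O^*$ in powers of $\Omega$ gives $R(T)=T+\sum_{j\ge1}R_j(T)$. Here $R_j$ is a linear combination of products of $j$ factors $\Omega$ and one factor $T_1\oplus T_2$ or $T_{\rm off}$. The absolute values of its coefficients sum to at most $C^j$.

Differentiate term by term and apply Hölder's inequality for Schatten norms. This proves (16) for $R$ in place of $\Phi$, on $\{\|T\|\le4\rho_k\}$. The contraction principle gives the inverse. Its bounds follow from $\mathrm D\Phi=(\mathrm DR)^{-1}$ and
$$\mathrm D^2\Phi[H,H]=-\mathrm D\Phi\,\mathrm D^2R[\mathrm D\Phi H,\mathrm D\Phi H].\qquad∎$$

### 8.2 The convex potential

For each node $v$ of level $k$, we construct a function $V_v\ge0$ on $\mathbb B_k$. It vanishes at $0$, is $h_k$-strongly convex, and is $L_k$-Lipschitz, where
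$$L_0:=\theta,\qquad L_k:=(1+C\alpha)(L_{k-1}+9\theta).$$
For small $c_0$ and all $k\le n$, we have $L_k+9\theta\le9(n+2)e^{Cc_0}\theta\le L$.

At a leaf, take $V_v(\xi):=h_0\xi^2/2$.

Given $V_v$ at level $k$, the function $F:=V_v-h_k\|\cdot\|_F^2/2$ is nonnegative, convex and $(L_k+\theta)$-Lipschitz on $\mathbb B_k$. Extend $V_v$ by
$$\tilde V_v(Z):=\frac{h_k}2\|Z\|_F^2+\inf_{Z'\in\mathbb B_k}\big\{F(Z')+(L_k+\theta)\|Z-Z'\|_*\big\}.$$
This extension is nonnegative and $h_k$-strongly convex everywhere. It is $(L_k+5\theta)$-Lipschitz on $\{\|Z\|\le4\rho_k\}$.

For a node $v$ of level $k\ge1$ with children $v_1,v_2$, set
$$\Theta(T):=\tilde V_{v_1}(T_1)+\tilde V_{v_2}(T_2)+h_{k-1}\|Y\|_F^2,\qquad V_v:=\Theta\circ\Phi .$$
The function $\Theta$ is $2h_k$-strongly convex, because $h_{k-1}=2h_k$. It is $(L_{k-1}+9\theta)$-Lipschitz on $\{\|T\|\le2\rho_k\}$, whose interior contains $\Phi(\mathbb B_k)$. By (16), $V_v$ is $L_k$-Lipschitz.

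To check convexity, let $Z,Z+H\in\mathbb B_k$, and let $\Gamma$ be a subgradient of $\Theta$ at $\Phi(Z)$. Then $\|\Gamma\|\le L$, and (16) gives
$$\begin{aligned}V_v(Z+H)-V_v(Z)&\ge\langle\Gamma,\Phi(Z+H)-\Phi(Z)\rangle+h_k\|\Phi(Z+H)-\Phi(Z)\|_F^2\\&\ge\langle\Gamma,\mathrm D\Phi(Z)H\rangle+\Big((1-C\alpha)^2h_k-\frac{CL}{\sigma_k}\Big)\|H\|_F^2 .\end{aligned}$$
The last coefficient is at least $h_k/2$ when $C_1$ is large. This completes the induction.

Finally, let
$$V(Z):=\inf_{Z'\in\mathbb B_n}\{V_{\rm root}(Z')+L\|Z-Z'\|_*\}.$$
This is a nonnegative, convex, $L$-Lipschitz extension of $V_{\rm root}$. Convexity and $V(0)=0$ give $V(Z)\ge\theta\|Z\|/2$ outside $\mathbb B_n$, so $e^{-V}$ is integrable. They also give $V(2Z)\ge2V(Z)$, and hence $\mathbb Ee^{V(Z)/2}\le2^D$. It follows that $\mathbb EV(Z)^2\le CD^2$ and, for large $d$,
$$\mathbb E\|Z\|_F^2\le d^6.\tag{17}$$

### 8.3 The eigenvalues stay in place

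Let $\mathcal Q$ be the set of coordinates $\big((\xi_i)_i,(Y_v)_v\big)$ with
$$\tau:=\max\Big\{\max_i\frac{|\xi_i|}{\rho_0},\ \max_v\frac{\|Y_v\|}{\rho_{k(v)}}\Big\}<\frac14,$$
where $v$ ranges over the nodes of level $k(v)\ge1$. Define $Z_i:=\xi_i$ at the leaves. Then define $Z_v:=R(T_v)$, where $T_v$ has blocks $Z_{v_1}$, $Z_{v_2}$ and $Y_v$. By induction, $\|T_v\|\le3\rho_k/4$ and $\|Z_v\|<\rho_k$.

The map to $Z_{\rm root}$ is thus a diffeomorphism on a neighborhood of $\overline{\mathcal Q}$. Let $\mathcal G$ be the image of $\mathcal Q$. On $\mathcal G$, the eigenvalues of $M+Z$ are exactly $x_i=m_i+\xi_i$, and
$$V=\frac{h_0}2\sum_i\xi_i^2+\sum_vh_{k(v)-1}\|Y_v\|_F^2 .$$
Since $\rho_0=c_0/n^2$, it remains to show that $\mathcal G$ has probability close to $1$.

**Step 1: The law conditioned on $\mathcal G$.** The off-diagonal block of $O^*\,\mathrm dR\,O$ is $\varpi(M_1+T_1)-(M_2+T_2)\varpi$, where $\varpi=(O^*\mathrm dO)_{21}$. The invariant measure on the Grassmannian has density proportional to $\det(1+\Xi^*\Xi)^{-\beta2^{k-1}}$ in the graph chart, and $\Xi$ is linear in $Y$. So the Jacobian of $R$ at the node $v$ is a constant times
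$$\prod_{i\in v_1,\,j\in v_2}|x_i-x_j|^\beta\ \det(1+\Xi_v^*\Xi_v)^{-\beta2^{k-1}}.$$
Conditionally on $\mathcal G$, the vector $\xi$ and the matrices $Y_v$ are therefore independent.

The law of $Y_v$ is even and has convex support. The logarithm of the determinant factor has Hessian of norm at most $C2^k/\sigma_k^2=Cn/\sigma_k\le h_k$ in $Y_v$. So the negative log-density of $Y_v$ is $h_k$-strongly convex. Note that $h_k\rho_k^2=C_1c_0^2A\,n2^k$. The sub-Gaussian bound of Section 3.1 and a net argument give, for large $A$,
$$\mathbb P(\|Y_v\|>\rho_k/8\mid\mathcal G)\le\exp(C2^k-c\,h_k\rho_k^2)\le d^{-100}.$$

Given the other coordinates, $\xi_i$ has density proportional to $e^{-h_0\xi^2/2}\prod_{j\ne i}|m_i+\xi-x_j|^\beta$ on $|\xi|<\rho_0/4$. The logarithmic derivative of the product is $O(n)=o(h_0\rho_0)$. Hence
$$\mathbb P(|\xi_i|>\rho_0/8\mid\mathcal G)\le Ce^{-ch_0\rho_0^2}\le d^{-100}.$$
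A union bound gives
$$\mathbb P(\tau>1/8\mid\mathcal G)\le2d^{-99}.\tag{18}$$

**Step 2: Removing the conditioning.** Let $\chi:=\min(1,2-8\tau)$ on $\mathcal G$, and $\chi:=0$ elsewhere. By (16), the derivative of each coordinate with respect to $Z$ has norm at most $(1+C\alpha)^n\le C$. So $\|\nabla\chi\|_F\le C/\rho_0=O(n^2)$, and the gradient vanishes almost everywhere outside $\mathcal G\cap\{\tau>1/8\}$. By (1), (17) and (18),
$$\tfrac12\,\mathbb P(\mathcal G)\,\mathbb P(\mathcal G^c)\le\mathbb P(\chi=1)\,\mathbb P(\chi=0)\le\operatorname{Var}\chi\le O(n^4d^{-93})\,\mathbb P(\mathcal G).$$
Thus $\mathbb P(\mathcal G^c)\le d^{-90}$ for large $d$.

On $\mathcal G$ we have $\|Z\|_*\le d\rho_n=c_0d^2/n^2$. With (17) and Cauchy–Schwarz on $\mathcal G^c$, this gives $\mathbb E\|Z\|_*\le d^2$. Finally, $r(X)\le3d$ and $J(X)=\mathbb E\|\nabla V(Z)\|_F^2\le dL^2=O(d\log^8d)$. ∎

## References

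- [A] T. Assiotis. Uniqueness for DLR equations of $\mathsf{Sine}_\beta$. arXiv:2609.06832.
- [ACU] S. Aziznejad, J. Campos, M. Unser. Measuring complexity of learning schemes using Hessian–Schatten total variation. *SIAM J. Math. Data Sci.*, 2023.
- [AH] A. Aggarwal, J. Huang. Strong characterization for the Airy line ensemble. arXiv:2308.11908.
- [BEY] P. Bourgade, L. Erdős, H.-T. Yau. Universality of general $\beta$-ensembles. *Duke Math. J.*, 2014.
- [BGVV] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
- [BH] P. Bourgade, J. Huang. Loop equations characterize random matrix statistics. arXiv:2607.07617.
- [CL] S. Chabredier, T. Leblé. DLR variational principle for the one-dimensional log-gas and another proof of existence of Sine-beta. arXiv:2611.19271.
- [DN] T. d'Orsi, G. Novikov. On purely private covariance estimation. Preprint, 2025.
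- [EHL] M. Erbar, M. Huesmann, T. Leblé. The one-dimensional log-gas free energy has a unique minimizer. *Comm. Pure Appl. Math.*, 2021.
- [EKS] L. Erdős, T. Krüger, D. Schröder. Random matrices with slow correlation decay. *Forum Math. Sigma*, 2019.
- [ESY] L. Erdős, B. Schlein, H.-T. Yau. Universality of random matrices and local relaxation flow. *Invent. Math.*, 2011.
- [FG] A. Figalli, A. Guionnet. Universality in several-matrix models via approximate transport maps. *Acta Math.*, 2016.
- [FOT] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.
- [HT] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- [J] S. G. G. Johnston. Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.
- [KLS] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
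- [L] T. M. Liggett. Coupling the simple exclusion process. *Ann. Probab.*, 1976.
- [LSY] B. Landon, P. Sosoe, H.-T. Yau. Fixed energy universality of Dyson Brownian motion. *Adv. Math.*, 2019.
- [Me] M. L. Mehta. *Random Matrices*, 3rd ed. Elsevier, 2004.
- [MV] O. Mangoubi, N. K. Vishnoi. Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations. arXiv:2502.07657.
- [P] Bulk universality for polynomials of Wigner matrices. arXiv:2612.10014.
- [SS] G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.
- [T] L.-C. Tsai. Infinite dimensional stochastic differential equations for Dyson's model. *Probab. Theory Related Fields*, 2016.
- [TV] T. Tao, V. Vu. Random matrices: universality of local eigenvalue statistics. *Acta Math.*, 2011.
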